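\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}

\def\remark{{\sc Remark:\hspace{0.5em}}}
\def\eps{\varepsilon}
\def\PM{{\boldsymbol P}_{\!M}^{\,d}}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}
\def\bk{{\boldsymbol k}}
\def\bm{{\boldsymbol m}}
\def\QED{\hfill$\Box$\medskip}
\def\proof{{\it Proof. }}

\begin{document}

\title{\bf The critical covering radius for multi-dimensional scattered data
approximation with Neumann boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Least squares approximation of scattered data on a cube by cosine polynomials
of degree at most $M$ in each of $d$ variables has a unique solution if the
covering radius of the sampling set is small enough. We determine the critical
radius up to absolute constant factors for all $M\ge1$ and $d\ge2$. Under
periodic boundary conditions the critical radius in the maximum norm is
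Beurling's value $\pi/(2Md)$. Neumann boundary conditions change the power of
the dimension. For fixed $M=1,2,3,4,5,\dots$ the critical radius on
$[0,\pi]^d$ has order
$d^{-1/2},d^{-2/3},d^{-5/6},d^{-8/9},d^{-17/18},\dots$. If
$n=M-2\log_3\ln d$ tends to infinity, it is asymptotic to $\pi/(2nd)$. In both
cases we construct sampling sets with singular system matrix and prove a
matching sufficient condition. We also show that in high dimensions a covering
radius of $80/(Md)$ already permits condition numbers that are exponential in
$d$ for every choice of weights.
\end{abstract}

\section{Introduction}\label{intro}

A basic question in scattered data approximation is whether the sampling points
determine the approximant. The most convenient answer is a density condition,
which asks only that the sampling set has no large holes.

Grishin and Strohmer~\cite{GS04} proposed to fit scattered data by cosine
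polynomials, which amounts to replacing periodic by Neumann boundary
conditions. The normal equations then have a (block) Toeplitz+Hankel matrix
$A$. In one dimension they bound the condition number of $A$ under a maximal
gap condition. In higher dimensions even invertibility is delicate. In
Section~4 of~\cite{GS04} they leave open the characterization of the sampling
sets with invertible $A$, and they remark that the sufficient conditions which
can be adapted from Gr\"ochenig's work~\cite{Gro92} are not sharp and
deteriorate with the dimension. The purpose of this paper is to find out how
much of this deterioration is unavoidable.

We work on $[0,\pi]^d$ with degree at most $M$ in each variable, and we write
$\delta$ for the covering radius of the sampling set in the maximum norm. For
functions bandlimited to $[-M,M]^d$, Gr\"ochenig's method gives explicit frame
bounds if $\delta<\ln2/(Md)$, see Adcock, Gataric, and Hansen~\cite{AGH17}.
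Beurling's theorem~\cite{Beu66,OU12} needs only
\begin{equation}\label{beurling}
\delta<\frac{\pi}{2Md},
\end{equation}
and frame bounds in this range are derived in~\cite{AGH17,AGR19}.
Condition~\eqref{beurling} also implies that $A$ is invertible. To our
knowledge it is the best density condition known to do so. Under periodic
boundary conditions it cannot be improved, because the zeros of
$\cos M(x_1+\dots+x_d)$ have covering radius $\pi/(2Md)$ on the torus.

For $d\ge2$, however, this plane wave is not a cosine polynomial. Near a vertex
of the cube the Neumann condition slows down the oscillation in all $d$
directions at once. This leads to the following questions. Can the factor $d$
in~\eqref{beurling} be reduced? How dense can a sampling set with singular
matrix be? From which degree on does the boundary condition cease to matter?
Does a gain for invertibility carry over to the condition number?

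We will see that for fixed $M$ the factor $d$ can be replaced by
$d^{1-\beta_M}$, up to constants, and by no smaller power, where
\begin{equation}\label{beta}
\beta_{2j}=3^{-j},\qquad \beta_{2j+1}=\tfrac12\,3^{-j}.
\end{equation}
When $M-2\log_3\ln d$ is large, the asymptotically sharp condition is
\eqref{beurling} with $M$ replaced by $M-2\log_3\ln d$. On the other hand, no
bound for the condition number that is subexponential in $d$ can hold under the
assumption $\delta\le80/(Md)$. These results concern criteria in terms of the
covering radius. We do not characterize individual sampling sets.

The main theorem is stated in Section~\ref{s:two}. The examples are constructed
in Section~\ref{s:three}, and the matching sufficient conditions are proved in
Section~\ref{s:four}. Section~\ref{s:five} deals with condition numbers and
preconditioning. In Section~\ref{s:six} we look at degree one, where the effect
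is visible already in the plane.

\medskip

Several of our tools have well-known sources. Looking for a zero-free ball
around a point where $|p|$ is largest is Beurling's argument. For algebraic
polynomials it underlies the use of the Dubiner distance in the theory of
norming sets, cf.~\cite{Via19}. Glazyrin, Karasev, and Polyanskii~\cite{GKP21}
maximize $|p|$ times an auxiliary multiplier to find points of the Euclidean
ball that are far from the zeros of a polynomial of given total degree. We also
maximize a weighted modulus, but over a grid whose nodes cluster doubly
exponentially at the boundary. The examples use the classical fact, familiar
from the Hermite--Biehler theorem, that a polynomial with all zeros in the
lower half plane has monotone argument on the real line.

\section{Nonuniform sampling, cosine polynomials, and the critical radius}
\label{s:two}

Let $\PM$ be the real span of the functions $\prod_{l=1}^d\cos(k_lx_l)$ with
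$0\le k_l\le M$. We scale these functions so that they are orthonormal for the
mean square norm $\|p\|^2=\pi^{-d}\int_{[0,\pi]^d}|p|^2$. Given a sampling set
$X=\{x^{(j)}\}_{j=1}^r\subset[0,\pi]^d$ and weights $w_j>0$, the matrix $A$ of
the normal equations is the symmetric matrix with
\begin{equation}\label{defA}
\langle Ac,c\rangle=\sum_{j=1}^r w_j\,p(x^{(j)})^2,
\end{equation}
where $c$ is the coefficient vector of $p\in\PM$. Up to a dilation of the cube
and a diagonal scaling, this is the matrix studied in~\cite{GS04}. Whatever the
weights are, $A$ is singular if and only if some nonzero $p\in\PM$ vanishes on
$X$.

The covering radius of $X$ and the {\em critical radius} are
\[
\delta(X)=\max_{x\in[0,\pi]^d}\min_j\|x-x^{(j)}\|_\infty,\qquad
\Delta(M,d)=\inf\{\delta(X): A\text{ is singular}\}.
\]
Thus $\delta(X)<\Delta(M,d)$ is the weakest density condition that guarantees
invertibility. With the Euclidean norm in place of the maximum norm we write
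$\Delta_2(M,d)$. A compact set can be approximated by its finite subsets, so
$\Delta$ and $\Delta_2$ are also the infima of the covering radii of the zero
sets of nonzero $p\in\PM$. Both are nonincreasing in $M$, and
$\Delta_2/\sqrt d\le\Delta$. We prove all upper bounds for $\Delta$ and all
lower bounds for $\Delta_2/\sqrt d$, which settles both norms.

\begin{theorem}\label{th:main}
Let $M\ge1$ and $d\ge2$, let $\beta=\beta_M$ be given by~\eqref{beta}, and set
$n=M-2\log_3\ln d$. There holds:\\
(i) $\Delta(M,d)\le 9\,d^{\beta-1}$.\\
(ii) If $\beta\ln d\ge1$, then
$\Delta_2(M,d)/\sqrt d\ge\frac1{25}\,d^{\beta-1}$.\\
(iii) For every $\eps>0$ there is an $n_0$, independent of $M$ and $d$, such
that $n\ge n_0$ implies
\begin{equation}\label{asym}
(1-\eps)\frac{\pi}{2nd}\le\frac{\Delta_2(M,d)}{\sqrt d}\le\Delta(M,d)
\le(1+\eps)\frac{\pi}{2nd}.
\end{equation}
(iv) There are absolute constants $C_1,C_2>0$ such that
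\begin{equation}\label{uniform}
C_1\frac{d^{\beta-1}}{\max\{1,n\}}\le\frac{\Delta_2(M,d)}{\sqrt d}
\le\Delta(M,d)\le C_2\frac{d^{\beta-1}}{\max\{1,n\}}.
\end{equation}
\end{theorem}

Parts (i)--(iii) are proved in the next two sections. Part (iv) follows from
them.

\medskip
{\it Proof of (iv).} Take $n_0\ge1$ from (iii) with $\eps=1/2$, and note that
$\beta\ln d\le3^{-M/2}\ln d=3^{-n/2}$. If $\beta\ln d\ge1$, then $n\le0$ and
we apply (i) and (ii). Otherwise $1\le d^\beta\le e$. If in addition
$n\ge n_0$, we apply (iii). If $n<n_0$, then (i) gives $\Delta\le9e/d$. In this
case we raise the degree until $n$ falls into $[n_0,n_0+1)$, and monotonicity
and (iii) give $\Delta_2/\sqrt d\ge\pi/(4(n_0+1)d)$. \QED

\begin{corollary}
Along any sequence of pairs $(M,d)$ with $d\to\infty$, the ratio of
$\Delta(M,d)$ to $\pi/(2Md)$ tends to $1$ if and only if
$M/\ln\ln d\to\infty$.
\end{corollary}

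\proof We may pass to subsequences. If $n\to\infty$, the ratio is
$(1+o(1))M/n$, and the claim follows. If $n$ is bounded above, then
$M/\ln\ln d$ is bounded. By (iv) the ratio is then at least a constant times
$Md^{\beta_M}$, which tends to infinity. \QED

We will use the inequality of Duffin and Schaeffer~\cite{DS37}: if $g$ is
entire, real on the real axis, and $|g(z)|\le e^{\gamma|\Im z|}$, then
$g'^2+\gamma^2g^2\le\gamma^2$ on the real axis. Hence $\arcsin g$ is Lipschitz
with constant $\gamma$, and for such $g$
\begin{equation}\label{DS}
g(0)=1\ \text{ and }\ g(1)=0\quad\text{imply}\quad\gamma\ge\pi/2.
\end{equation}
If $|p|$ is largest at $\xi$ and $p(\xi+h)=0$, we can take
$g(z)=p(\xi+zh)/p(\xi)$ and $\gamma=M\|h\|_1\le M\sqrt d\,\|h\|_2$. This gives
Beurling's bound in the form
\begin{equation}\label{beurling2}
\Delta_2(M,d)/\sqrt d\ge\pi/(2Md).
\end{equation}

\section{Dense sampling sets with singular matrix}\label{s:three}

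The plane wave in the introduction is the real part of $\prod_l e^{iMx_l}$. We
replace $e^{iMx}$ by a cosine polynomial with complex coefficients.

\begin{lemma}\label{l:phase}
Let $q$ be a univariate cosine polynomial of degree at most $M$ with complex
coefficients and without zeros in $[0,\pi]$. Assume that its continuous
argument $\phi$ is nondecreasing and nonconstant. Then
$p(x)=\Re\prod_{l=1}^dq(x_l)$ is a nonzero element of $\PM$. Set
\[
\Phi_\delta(s)=\int_{[s-\delta,s+\delta]\cap[0,\pi]}\phi' .
\]
If $x\in[0,\pi]^d$ and $\sum_l\Phi_\delta(x_l)\ge\pi$, then $p$ has a zero
$y\in[0,\pi]^d$ with $\|x-y\|_\infty\le\delta$. In particular, if
$\Phi_\delta\ge\pi/d$ on $[0,\pi]$, then $\Delta(M,d)\le\delta$.
\end{lemma}

\proof We have $p(y)=\prod_l|q(y_l)|\cdot\cos\big(\sum_l\phi(y_l)\big)$, so
$p\not\equiv0$. As $y$ ranges over the points of the cube with
$\|x-y\|_\infty\le\delta$, the sum $\sum_l\phi(y_l)$ fills a closed interval of
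length $\sum_l\Phi_\delta(x_l)$. \QED

Since $q$ is even, $\phi'(0)=\phi'(\pi)=0$. The task is to keep $\phi'$ large
as close to the end points as possible. We use the coordinate
$\lambda=\lambda(x)=\ln\tan(x/2)$, for which
\begin{equation}\label{mercator}
\cos x=-\tanh\lambda,\qquad \sin x=\frac1{\cosh\lambda},\qquad
\frac{d\lambda}{dx}=\cosh\lambda .
\end{equation}
For real $\sigma$ let
\[
q_\sigma(x)=e^{\sigma}\cos^2(x/2)+ie^{-\sigma}\sin^2(x/2).
\]
This is a cosine polynomial of degree one. Its argument is
$\phi_\sigma=\arctan e^{2(\lambda-\sigma)}$, so on $(0,\pi)$
\begin{equation}\label{speed}
\phi_\sigma'(x)=\frac{\cosh\lambda}{\cosh2(\lambda-\sigma)}
\ge\frac12\,e^{|\lambda|-2|\lambda-\sigma|}.
\end{equation}

Next we introduce the nodes that govern both (i) and (ii). Set $U=\beta\ln d$
and let $\lambda_0<\dots<\lambda_M$ be the numbers
\[
\pm(3^{-j}-\beta)\ln d,\qquad j=0,\dots,\lfloor M/2\rfloor .
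\]
There are $M+1$ of them, since the last value of $j$ gives $0$ for even $M$ and
$\pm U$ for odd $M$. They satisfy
\begin{equation}\label{rec}
\lambda_{k+1}-\lambda_k=U+\tfrac12\big(|\lambda_k|+|\lambda_{k+1}|\big),
\qquad k=0,\dots,M-1.
\end{equation}
Indeed, for neighbors on the same closed half line the values of $|\lambda|+U$
are $\mu$ and $3\mu$ with some $\mu\ge U$, and both sides equal $2\mu$. For the
pair $\pm U$ both sides equal $2U$. In particular all gaps are at least $2U$.
By~\eqref{rec} we can define
\begin{equation}\label{sigma}
\sigma_k=\lambda_k+\tfrac12(U+|\lambda_k|)
=\lambda_{k+1}-\tfrac12(U+|\lambda_{k+1}|),\qquad k=0,\dots,M-1.
\end{equation}
The extreme values are $\lambda_M=-\lambda_0=(1-\beta)\ln d$ and
$\sigma_{M-1}=-\sigma_0=(\frac12-\beta)\ln d$.

\medskip
{\it Proof of Theorem~\ref{th:main}(i).}
Let $q=\prod_{k=0}^{M-1}q_{\sigma_k}$. On $[\lambda_k,\lambda_{k+1}]$ we have
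$2|\lambda-\sigma_k|\le U+|\lambda|$. Equality holds at both ends
by~\eqref{sigma}, and as $\lambda$ moves towards $\sigma_k$ the left side
decreases at rate $2$, while the right side changes at rate $1$.
By~\eqref{speed} we get $\phi'\ge\frac12d^{-\beta}$ for
$|\lambda|\le\lambda_M$. With $\rho=d^{\beta-1}=e^{-\lambda_M}$, this range
contains all $x\in[2\rho,\pi-2\rho]$.

Let $\delta=9\rho$. If $\delta>\pi/2$, the polynomial $\cos x_1$ proves the
claim. Otherwise $[s-\delta,s+\delta]\cap[0,\pi]$ contains an interval of
length $9\rho$. Since $13\rho<\pi$, this interval meets at most one of
$[0,2\rho]$ and $[\pi-2\rho,\pi]$. Hence
$\Phi_\delta(s)\ge7\rho\cdot\frac12d^{-\beta}>\pi/d$, and
Lemma~\ref{l:phase} applies. \QED

{\it Proof of the upper bound in Theorem~\ref{th:main}(iii).}
Fix $0<\eps<1$ and an integer $k_0$ with $140e^{-k_0}\le\eps$. Set
\[
J=\lceil\log_3\ln d\rceil\ge0,\qquad
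N=\Big\lfloor\frac{M-2J}{1+\eps}\Big\rfloor\ge\frac{n-2}{1+\eps}-1 .
\]
Below, $N$ is assumed to be large in terms of $\eps$ alone. We form $q$ from
three groups of factors, each of which has nondecreasing argument.

The first group is the single factor $T_N(\cos x+ib)$, where $T_N$ is the
Chebyshev polynomial and $b>0$. If $a_1,\dots,a_N$ are the zeros of $T_N$, the
derivative of its argument, divided by $N$, is
\[
\frac{\sin x}{N}\sum_{k=1}^N\frac{b}{(\cos x-a_k)^2+b^2}
\ \longrightarrow\
\frac{\sin x}{\pi}\int_{-1}^1\frac{b}{(\cos x-a)^2+b^2}\,
\frac{da}{\sqrt{1-a^2}}.
\]
For fixed $b$ these Riemann sums converge uniformly in $x$ as $N\to\infty$. The
limit is $\sin x$ times the Poisson integral of $(1-a^2)^{-1/2}$, so it tends
to $1$ as $b\to0$, uniformly on compact subsets of $(0,\pi)$. We fix
$b=b(\eps)$ such that, for large $N$, the derivative of the argument is at
least $(1-\eps)N$ for $|\lambda|\le k_0$.

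The second group contains, for every integer $k$ with
$k_0\le k\le\ln(8N)+1$, exactly $\lceil8Ne^{1-k}\rceil\le16Ne^{1-k}$ copies of
each of $q_k$ and $q_{-k}$. For $k\le|\lambda|\le k+1$, one of $\phi'_{\pm k}$
is at least $\frac12e^{k-1}$ by~\eqref{speed}. So this group contributes at
least $4N$ to $\phi'$ for $k_0\le|\lambda|\le\ln(8N)+1$. Its degree is at most
$32Ne^{1-k_0}/(1-e^{-1})\le\eps N$.

The third group consists of the $2J$ factors $q_\sigma$ with
$\sigma=\pm(\ln(8N)+3^k/2)$, $k=1,\dots,J$. If $\mu=|\lambda|-\ln(8N)$ lies in
$[3^{k-1},3^k]$, then $2|\mu-3^k/2|\le\mu$, and~\eqref{speed} again gives a
contribution of at least $4N$.

The product $q$ has degree at most $(1+\eps)N+2J\le M$. Since $3^J\ge\ln d$,
\[
\phi'\ge(1-\eps)N\ \text{ for }|\lambda|\le k_0,\qquad
\phi'\ge4N\ \text{ for }k_0\le|\lambda|\le\ln(8Nd).
\]
These two ranges together contain $[a,\pi-a]$, where $a=1/(4Nd)$. Let
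$\delta=\pi/(2(1-\eps)Nd)$, so that $a\le\delta/2$. If
$[s-\delta,s+\delta]\subset[a,\pi-a]$, then
$\Phi_\delta(s)\ge2\delta(1-\eps)N=\pi/d$. If $s-\delta<a$, then
$[s+\delta/2,s+\delta]\subset[a,3\delta]$. For large $N$ we have
$\phi'\ge4N$ on this interval, so $\Phi_\delta(s)\ge2N\delta\ge\pi/d$. The case
$s+\delta>\pi-a$ is symmetric. Lemma~\ref{l:phase} gives
$\Delta(M,d)\le\delta$, and $\eps$ was arbitrary. \QED

\section{Zero-free balls for cosine polynomials}\label{s:four}

The examples above are real parts of tensor products. We now show that
arbitrary elements of $\PM$ cannot do substantially better.

\subsection{Small degree}\label{ss:small}

In this subsection $U=\beta\ln d\ge1$. Define $\xi_k\in(0,\pi)$ by
$\lambda(\xi_k)=\lambda_k$, and set $t_k=\cos\xi_k$ and $v_k=\sqrt{\sin\xi_k}$.
Let $B$ be the symmetric matrix with zero diagonal and
\[
B_{k,m}=\frac{v_kv_m}{|t_k-t_m|}
=\frac{\sqrt{\cosh\lambda_k\cosh\lambda_m}}{\sinh|\lambda_k-\lambda_m|},
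\qquad k\ne m,
\]
where we have used~\eqref{mercator}. Summing~\eqref{rec} gives
$|\lambda_k-\lambda_m|\ge|k-m|U+\frac12(|\lambda_k|+|\lambda_m|)$. Since also
$|\lambda_k-\lambda_m|\ge2$, we obtain
$B_{k,m}\le2e^{-|k-m|U}/(1-e^{-4})$. Therefore
\begin{equation}\label{rowsum}
\sum_mB_{k,m}\le\frac{4e^{-U}}{(1-e^{-4})(1-e^{-1})}\le7d^{-\beta}.
\end{equation}

\begin{lemma}\label{l:lagrange}
Let $h$ be real with $|h|\le d^{\beta-1/2}/25$. Then
\[
W_k(h)=\Big(v_k\prod_{m\ne k}\big(\cos(\xi_k+h)-t_m\big)\Big)^{-1}
\]
is well defined, and every univariate cosine polynomial $p$ of degree at most
$M$ satisfies
\begin{equation}\label{lagrange}
W_k(h)\,p(\xi_k+h)=\sum_{m=0}^Me_{k,m}(h)\,W_m(0)\,p(\xi_m).
\end{equation}
The coefficients do not depend on $p$. We have $e_{k,k}=1$, and for $m\ne k$
\[
|e_{k,m}(h)|\le\tau(h)B_{k,m},\qquad
\tau(h)=\tfrac54\big(|h|+\tfrac12d^{1-\beta}h^2\big).
\]
\end{lemma}

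\proof By~\eqref{sigma}, the interval $[\lambda_k,\lambda_{k+1}]$ contains
$[\sigma_k-\frac12,\sigma_k+\frac12]$. Hence
\begin{equation}\label{sep}
\xi_{k+1}-\xi_k=\int_{\lambda_k}^{\lambda_{k+1}}\frac{d\lambda}{\cosh\lambda}
\ge e^{-|\sigma_k|-1/2}\ge\tfrac35\,d^{\beta-1/2}.
\end{equation}
Let $m\ne k$ and $D=|\xi_k-\xi_m|$, so that $|h|\le D/15$. Concavity of the
sine gives $|t_k-t_m|\ge\frac12D\sin\xi_k$, and also
$|t_k-t_m|\ge2\sin^2(D/2)\ge D^2/5$. Thus $t=\cos(\xi_k+h)$ satisfies
\begin{equation}\label{move}
|t-t_k|\le|h|\sin\xi_k+\tfrac12h^2
\le\big(\tfrac2{15}+\tfrac1{90}\big)|t_k-t_m|,
\end{equation}
and so $|t-t_m|\ge\frac45|t_k-t_m|$. Lagrange interpolation in the variable
$\cos x$ yields~\eqref{lagrange} with $e_{k,k}=1$ and
\[
e_{k,m}(h)=\frac{v_m}{v_k}\,\frac{t-t_k}{t-t_m},\qquad m\ne k.
\]
The bound follows from the first inequality in~\eqref{move} and from
$1/\sin\xi_k=\cosh\lambda_k\le d^{1-\beta}$. \QED

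{\it Proof of Theorem~\ref{th:main}(ii).}
For $\bk\in\{0,\dots,M\}^d$ write $\xi_\bk=(\xi_{k_1},\dots,\xi_{k_d})$ and
$W_\bk(h)=\prod_lW_{k_l}(h_l)$. Let $p\in\PM$ be nonzero and set
$u_\bm=W_\bm(0)p(\xi_\bm)$. The vector $u$ is nonzero, since a tensor grid with
$M+1$ nodes in each variable determines $p$. Assume that
$\|h\|_2\le d^{\beta-1/2}/25$. Applying~\eqref{lagrange} in each variable gives
\begin{equation}\label{tensor}
W_\bk(h)\,p(\xi_\bk+h)=u_\bk+\sum_{\bm\ne\bk}
\Big(\prod_{l=1}^de_{k_l,m_l}(h_l)\Big)u_\bm .
\end{equation}
By the Cauchy--Schwarz inequality,
$\sum_l\tau(h_l)\le\frac54\big(\frac1{25}+\frac1{1250}\big)d^\beta
=0.051\,d^\beta$. Together with~\eqref{rowsum} this yields
\begin{equation}\label{dominant}
\sum_{\bm\ne\bk}\prod_{l=1}^d|e_{k_l,m_l}(h_l)|
\le\prod_{l=1}^d\big(1+7d^{-\beta}\tau(h_l)\big)-1\le e^{0.357}-1<\tfrac12 .
\end{equation}
Choose $\bk$ such that $|u_\bk|$ is maximal. Then the right side
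of~\eqref{tensor} does not vanish. Hence $p$ has no zero in the Euclidean ball
of radius $d^{\beta-1/2}/25$ around $\xi_\bk$. \QED

\subsection{Large degree}

To obtain the constant $\pi/2$ we combine the boundary nodes with Beurling's
argument. The next lemma says that, after division by a polynomial with $2J$
zeros near the end points, a cosine polynomial of degree $N+2J$ behaves on
small scales like one of degree $N$.

\begin{lemma}\label{l:reduce}
There are absolute constants $C,\eps_0>0$ with the following property. Let
$0<\eps\le\eps_0$, let $N\ge1$ and $J\ge0$ be integers, and set
$\eta=\eps^{2\cdot3^J}/(4N)$. Then there are an infinite compact set
$K\subset[0,\pi]$ and functions $W_\xi$, $\xi\in K$, holomorphic for
$|h|<\eta$ and real for real $h$, such that $\xi\mapsto W_\xi(0)$ is continuous
and nowhere zero, and
\begin{equation}\label{reduce}
|W_\xi(h)\,p(\xi+h)|\le e^{N|\Im h|+C\eps N|h|}\,
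\max_{\zeta\in K}|W_\zeta(0)\,p(\zeta)|
\end{equation}
for all $\xi\in K$, all complex $h$ with $|h|<\eta$, and all univariate cosine
polynomials $p$ of degree at most $N+2J$ with complex coefficients.
\end{lemma}

\proof The letter $C$ denotes various absolute constants. We define new nodes
and weights. Let $y_k=\eps^{2\cdot3^k-1}$, so that
\begin{equation}\label{yk}
y_0=\eps,\qquad y_1=\eps^5,\qquad y_{k+1}=\eps^2y_k^3\le\eps^4y_k,\qquad
\eta\le y_J/(4N).
\end{equation}
For $k=1,\dots,J$ set
\[
\xi_k=y_k/N,\qquad\xi_{-k}=\pi-\xi_k,\qquad t_{\pm k}=\cos\xi_{\pm k},\qquad
v_{\pm k}=\eps^{3/2}y_k^{1/2}N^{-2}.
\]
Let $K$ consist of these $2J$ nodes and the interval $I=[\eps/N,\pi-\eps/N]$.
With $\omega(z)=\prod_{1\le|k|\le J}(\cos z-t_k)$ define
\[
W_\xi(h)=\frac1{\omega(\xi+h)}\quad(\xi\in I),\qquad
W_{\xi_k}(h)=\Big(v_k\prod_{m\ne k}\big(\cos(\xi_k+h)-t_m\big)\Big)^{-1}.
\]
The estimates below show that the denominators do not vanish for $|h|<\eta$.
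Partial fractions in the variable $\cos z$ give
\[
R:=\frac p\omega=Q+S,\qquad
S(z)=\sum_{1\le|k|\le J}\frac{r_k}{\cos z-t_k},
\]
where $Q$ is a cosine polynomial of degree at most $N$. We normalize the
maximum in~\eqref{reduce} to be $1$. Then $|R|\le1$ on $I$ and $|r_k|\le v_k$.
We will use that
\begin{equation}\label{realpart}
|\cos z-t_k|=2\Big|\sin\frac{z+\xi_k}2\,\sin\frac{z-\xi_k}2\Big|
\ge|\cos(\Re z)-t_k|,
\end{equation}
which holds because $|\sin w|\ge|\sin\Re w|$.

{\it Step 1: Bounds for $S$ and $Q$.} If $z$ is within distance $\eps/(2N)$ of
$I$, then by~\eqref{realpart}
\[
|\cos z-t_k|\ge\cos\frac{\eps}{4N}-\cos\frac{\eps}{2N}\ge\frac{\eps^2}{CN^2}.
\]
Since $\sum_kv_k\le4\eps^4N^{-2}$, we get $|S(z)|\le C\eps^2$. By Cauchy's
estimate, $|S'|\le C\eps N$ within distance $\eps/(4N)$ of $I$.

It follows that $|Q|\le1+C\eps^2$ on $I$. We have $Q'(0)=Q'(\pi)=0$, and
$\|Q''\|_\infty\le N^2\|Q\|_\infty$ by Bernstein's inequality. Hence
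\begin{equation}\label{edge}
|Q'|\le\eps N\|Q\|_\infty\quad\text{on }[0,\pi]\setminus I.
\end{equation}
Thus $\|Q\|_\infty\le1+C\eps^2+\eps^2\|Q\|_\infty$, and so
$\|Q\|_\infty\le1+C\eps^2$. A trigonometric polynomial $f$ of degree at most
$N$ satisfies $|f(z)|\le\|f\|_\infty e^{N|\Im z|}$. For $|\Im z|\le\eps/N$ we
conclude that $|Q(z)|\le C$ and $|Q'(z)|\le(1+C\eps)N$.

{\it Step 2: Points of $I$.} Let $\xi\in I$ and $h=a+ib$, where
$|h|<\eta\le\eps/(4N)$. If $\xi+a\in I$, then $|R(\xi+a)|\le1$. Otherwise
$\xi+a$ is within distance $|a|$ of an end point of $I$. On the segment between
these two points $|R'|\le C\eps N$ by Step~1 and~\eqref{edge}. In both cases
$|R(\xi+a)|\le1+C\eps N|a|$. On the vertical segment from $\xi+a$ to $\xi+h$ we
have $|R'|\le(1+C\eps)N$. Therefore
\[
|W_\xi(h)p(\xi+h)|=|R(\xi+h)|\le1+N|b|+C\eps N|h|,
\]
which implies~\eqref{reduce}.

{\it Step 3: The nodes.} By symmetry we may take $k\ge1$. Let $z=\xi_k+h$,
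where $|h|<\eta\le\xi_k/4$. Then $|\cos z-t_k|\le C\xi_k|h|$. By~\eqref{yk}
and~\eqref{realpart}, $|\cos z-t_m|\ge\max\{\xi_k,\xi_m\}^2/C$ for positive
$m\ne k$, and $|\cos z-t_m|\ge1$ for negative $m$. From
\[
W_{\xi_k}(h)\,p(z)=\frac{r_k}{v_k}+\frac{\cos z-t_k}{v_k}
\Big(Q(z)+\sum_{m\ne k}\frac{r_m}{\cos z-t_m}\Big)
\]
we obtain
\[
|W_{\xi_k}(h)\,p(z)|\le1+CN|h|\Big(\frac{y_k^{1/2}}{\eps^{3/2}}
+\sum_{m=1}^{k-1}\frac{y_k^{1/2}}{y_m^{3/2}}
+\sum_{m=k+1}^{J}\frac{y_m^{1/2}}{y_k^{3/2}}\Big).
\]
The first term in the bracket is at most $\eps$, since $y_k\le\eps^5$.
By~\eqref{yk} the terms with $m=k\pm1$ equal $\eps$, and the other terms
decrease geometrically. So the bracket is at most $5\eps$, and~\eqref{reduce}
follows. \QED

{\it Proof of the lower bound in Theorem~\ref{th:main}(iii).}
Suppose the bound fails. Then there are $\gamma_0<\pi/2$ and a sequence of
pairs $(M,d)$ with $n\to\infty$ and $\Delta_2(M,d)<\gamma_0/(n\sqrt d)$. On a
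subsequence with bounded $d$ we would have $M/n\to1$, which
contradicts~\eqref{beurling2}. Hence $d\to\infty$. Set
\[
\eps=\max\{1/n,\,d^{-1/6}\},\qquad
J=\Big\lfloor\log_3\frac{\ln d}{6\ln(1/\eps)}\Big\rfloor\ge0,\qquad N=M-2J.
\]
Then $\eps\to0$, and eventually $n\le N\le n+2+2\log_3(6\ln n)$. Thus
$N/n\to1$. Moreover $\eps^{2\cdot3^J}\ge d^{-1/3}$, so Lemma~\ref{l:reduce}
applies with $\eta\ge d^{-1/3}/(4N)$.

Fix $\gamma\in(\gamma_0,\pi/2)$. For all late terms of the sequence there is a
nonzero $p\in\PM$ that has a zero within Euclidean distance
$\gamma/(N\sqrt d)$ of every point of the cube. Let $\xi\in K^d$ maximize
$|p(\xi)\prod_lW_{\xi_l}(0)|$, where $\xi_l$ now denotes the $l$-th coordinate
of $\xi$. The maximum is positive because $K$ is infinite. We scale $p$ so that
$p(\xi)\prod_lW_{\xi_l}(0)=1$. Choose a real vector $h$ with $p(\xi+h)=0$ and
$\|h\|_2\le\gamma/(N\sqrt d)$, and define
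\[
g(z)=p(\xi+zh)\prod_{l=1}^dW_{\xi_l}(zh_l).
\]
This function is holomorphic for $|z|<d^{1/6}/(4\gamma)$, since there
$|zh_l|<\eta$. It is real for real $z$, and $g(0)=1$, $g(1)=0$. We
apply~\eqref{reduce} to one variable after the other and use
$N\|h\|_1\le\gamma$. This gives
\[
|g(z)|\le\exp\big(\gamma|\Im z|+C\eps\gamma|z|\big).
\]
The discs exhaust the plane and $\eps\to0$. By Montel's theorem a subsequence
of the functions $g$ converges locally uniformly to an entire function. The
limit is real on the real axis, is bounded by $e^{\gamma|\Im z|}$, and takes
the value $1$ at $0$ and the value $0$ at $1$. Since $\gamma<\pi/2$, this
contradicts~\eqref{DS}. \QED

\section{Condition numbers and preconditioning}\label{s:five}

For fixed $M$ and large $d$, Theorem~\ref{th:main} guarantees invertibility far
beyond~\eqref{beurling}. The next theorem describes the matrices that occur in
this range. We write $\kappa(A)$ for the spectral condition number, with
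$\kappa(A)=\infty$ for singular $A$, and $G^{\otimes d}$ for the $d$-th
Kronecker power of $G$.

\begin{theorem}\label{th:cond}
Let $M\ge1$. There holds:\\
(i) If $d\ge51$, there is a sampling set $X$ with $\delta(X)\le80/(Md)$ such
that $\kappa(A)\ge\frac13e^{d/15}$ for every choice of positive weights.\\
(ii) If $\beta_M\ln d\ge1$, there is a positive definite $(M+1)\times(M+1)$
matrix $G$, depending only on $M$ and $d$, with the following property. Every
sampling set with $\delta(X)\le d^{\beta_M-1}/25$ admits positive weights for
which the eigenvalues of $(G^{\otimes d})^{-1}A$ lie in $[\frac14,\frac94]$.
\end{theorem}

\proof (i) First let $M=1$. Set
\[
F(x)=\prod_{l=1}^d(\cos x_l+i),\qquad
H(x)=\prod_{l=1}^d\Big(\cos x_l+\frac i{\sqrt2}\Big),\qquad p=\Re F.
\]
The means of $|F|^2$, $F^2$, and $|H|^2$ over the cube are $(3/2)^d$,
$(-1/2)^d$, and $1$. Hence $\|H\|=1$ and $\|p\|^2\ge\frac13(3/2)^d$. Let $Y$ be
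the set of all $x$ in the cube with $p(x)=0$ or $\sum_l\sin x_l\le d/8$.

Let $\delta=79/d\le\pi/2$. The argument $\phi$ of $\cos x+i$ satisfies
$\phi'\ge\frac12\sin x$. For $s\le\pi/2$ we have
$\cos s-\cos(s+\delta)\ge\sin s\sin\delta$, so by symmetry
$\Phi_\delta(s)\ge\frac12\sin\delta\sin s\ge\frac\delta\pi\sin s$ for all
$s\in[0,\pi]$. If $\sum_l\sin x_l>d/8$, then
$\sum_l\Phi_\delta(x_l)\ge79/(8\pi)>\pi$. By Lemma~\ref{l:phase}, $Y$ has
covering radius at most $79/d$. We choose a finite set $X\subset Y$ with
$\delta(X)\le80/d$.

The function $(2-s)/(\frac32-s)$ is log-convex on $[0,1]$, so it is at most
$\frac43(\frac32)^s$ there. Taking $s=\sin^2x_l$ and multiplying over $l$, we
find
\begin{equation}\label{compare}
p^2\le(4/3)^d(3/2)^{d/8}\,|H|^2\quad\text{on }Y.
\end{equation}
Let $\mu_{\min}$ and $\mu_{\max}$ be the extreme eigenvalues of $A$. We
sum~\eqref{compare} over $X$ with the weights $w_j$ and apply~\eqref{defA} to
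$p$, $\Re H$, and $\Im H$. The result is
\[
\tfrac13(3/2)^d\mu_{\min}\le(4/3)^d(3/2)^{d/8}\mu_{\max}.
\]
The claim follows because $\ln\frac98-\frac18\ln\frac32>\frac1{15}$.

For general $M$ divide the cube into $M^d$ cubes of side $\pi/M$. The map
$x\mapsto(\arccos\cos Mx_l)_{l=1}^d$ is a similarity of each of them onto
$[0,\pi]^d$. We take the preimage of $X$ as sampling set and repeat the
argument with $p(Mx)$ and $H(Mx)$, which have degree $M$ and the same norms.

(ii) We use the notation of Section~\ref{ss:small}. Let $G$ be the
one-dimensional matrix~\eqref{defA} for the points $\xi_0,\dots,\xi_M$ and the
weights $W_m(0)^2$. Then $\langle G^{\otimes d}c,c\rangle=\|u\|_2^2$. Set
$\delta=d^{\beta-1}/25$. For each $\bk$ choose a sampling point
$\xi_\bk+h^\bk$ with $\|h^\bk\|_\infty\le\delta$. These points are distinct
by~\eqref{sep}. We give them the weights $W_\bk(h^\bk)^2$. By~\eqref{tensor}
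their contribution to~\eqref{defA} is $\|u+Eu\|_2^2$, where the entries of $E$
are bounded in modulus by those of the symmetric matrix
$({\rm Id}+\tau(\delta)B)^{\otimes d}-{\rm Id}$. As in~\eqref{dominant}, the
row sums of this matrix are less than $1/2$. Hence $\|E\|_{\rm op}<1/2$, and
for $u\ne0$
\[
\tfrac14\|u\|_2^2<\|u+Eu\|_2^2<\tfrac94\|u\|_2^2 .
\]
These inequalities persist if the remaining sampling points receive
sufficiently small positive weights. \QED

\remark By Theorem~2.1 of~\cite{GS04}, $G$ is a scaled Toeplitz+Hankel matrix.
With the weights of part (ii) and the preconditioner $G^{\otimes d}$, the
conjugate gradient method converges in the energy norm at a rate independent of
$M$ and $d$. For fixed $M$ and large $d$ this applies to the set of part (i).
The preconditioner does not remove the sensitivity of the coefficients to noise
in the data.

\section{An example: polynomials of degree one}\label{s:six}

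We have not optimized the constants $9$ and $1/25$, and
Theorem~\ref{th:main}(ii) improves on~\eqref{beurling2} only in high
dimensions. For $M=1$ a direct argument gives an improvement for every $d\ge2$.

A nonzero $p\in{\boldsymbol P}_{\!1}^{\,d}$ is affine in each $\cos x_l$, so
$p(x)$ is a convex combination of the values of $p$ at the vertices of the
cube. After reflections $x_l\mapsto\pi-x_l$ we may assume that $|p|$ is largest
at the vertex $0$. The coefficient of $p(0)$ is $\prod_l\cos^2(x_l/2)$, and
$p(x)\ne0$ whenever this product exceeds $1/2$. Hence
\[
\Delta(1,d)\ge2\arccos2^{-1/(2d)} .
\]
For $d=2$ this gives $\Delta\ge1.14$, whereas the periodic value is
$\pi/4<0.79$.

The function $s\mapsto\ln\cos\sqrt s$ is concave on $[0,\pi^2/4)$ and vanishes
at $0$, so it is subadditive. For $\|x\|_2<\pi/2$ it follows that
$\prod_l\cos^2(x_l/2)\ge\cos^2(\|x\|_2/2)>1/2$. Together with the example
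$\cos x_1$ this shows that
\[
\Delta_2(1,d)=\pi/2\qquad\text{for all }d .
\]
The periodic value is $\pi/(2\sqrt d)$. Thus for degree one the Euclidean
density condition does not deteriorate with the dimension at all. By
Theorem~\ref{th:main}(i) we have $\Delta_2(M,d)\le9d^{-1/6}$ for all $M\ge2$
and $d\ge2$, so no higher degree has this property.

\begin{thebibliography}{10}

\bibitem{AGH17}
{\sc B.~Adcock, M.~Gataric, and A.~C. Hansen}, {\em Weighted frames of
exponentials and stable recovery of multidimensional functions from nonuniform
Fourier samples}, Appl. Comput. Harmon. Anal., 42 (2017), pp.~508--535.
arXiv:1405.3111.

\bibitem{AGR19}
{\sc B.~Adcock, M.~Gataric, and J.~L. Romero}, {\em Computing reconstructions
from nonuniform Fourier samples: Universality of stability barriers and stable
sampling rates}, Appl. Comput. Harmon. Anal., 46 (2019), pp.~226--249.
arXiv:1606.07698.

\bibitem{Beu66}
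{\sc A.~Beurling}, {\em Local harmonic analysis with some applications to
differential operators}, in Some Recent Advances in the Basic Sciences, Vol.~1,
Belfer Graduate School of Science, Yeshiva University, New York, 1966,
pp.~109--125.

\bibitem{DS37}
{\sc R.~J. Duffin and A.~C. Schaeffer}, {\em Some inequalities concerning
functions of exponential type}, Bull. Amer. Math. Soc., 43 (1937),
pp.~554--556.

\bibitem{GKP21}
{\sc A.~Glazyrin, R.~Karasev, and A.~Polyanskii}, {\em Covering by planks and
avoiding zeros of polynomials}, 2021. arXiv:2112.05382.

\bibitem{GS04}
{\sc D.~Grishin and T.~Strohmer}, {\em Fast multi-dimensional scattered data
approximation with Neumann boundary conditions}, Linear Algebra Appl., 391
(2004), pp.~99--123.

\bibitem{Gro92}
{\sc K.~Gr\"ochenig}, {\em Reconstruction algorithms in irregular sampling},
Math. Comp., 59 (1992), pp.~181--194.

\bibitem{OU12}
{\sc A.~Olevskii and A.~Ulanovskii}, {\em On multi-dimensional sampling and
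interpolation}, Anal. Math. Phys., 2 (2012), pp.~149--170.

\bibitem{Via19}
{\sc M.~Vianello}, {\em Dubiner distance and stability of Lebesgue constants},
J. Inequal. Spec. Funct., 2019.

\end{thebibliography}

\end{document}
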